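\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{nnthm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\tp}{\tilde p}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\tw}{t_{\mathrm{w}}}
\newcommand{\topt}{t_{\mathrm{opt}}}
\newcommand{\tspa}{t_{\mathrm{SPA}}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\newcommand{\dif}{\,\mathrm{d}}

\title{How Long Is It Worth Waiting for Accurate Predictions?}
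\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who postpones an intervention learns more about who needs it, but loses some of those people in the meantime. Shirali, Procaccia, and Abebe modeled this tradeoff for a planner who allocates $B$ resources at once among $N$ individuals over a horizon~$T$. They showed that waiting stops helping after time $T/2+O(L)$, where $L=\ln(N/B)$. We show that, in the same model, the deadline does not need to grow with the horizon. For every monotone utility, welfare is non-increasing after time $O(L^2)$. For fully effective treatments the deadline improves to $O(L+\min\{L^2,\sqrt{TL}\})$. Both deadlines are explicit, and their leading constants, including the dependence on inequality, are optimal. We also locate the best time to give a fully effective treatment. When $L$ and $T/L$ are large, it has order exactly $L\min\{L,\ln(T/L)\}$, for every prior that the model allows.
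\end{abstract}

\section{Introduction}
\label{sec:intro}

Programs that aim to prevent eviction, school dropout, or illness can usually serve only a small part of the population at risk. Many of them select recipients by predicted risk. A growing literature asks how much the accuracy of these predictions contributes to welfare \citep{perdomo2024,shirali2024,fischer2025}.

One way to gain accuracy is to observe people for longer. However, those at the highest risk tend to experience the bad outcome first, and then they can no longer be helped. \citet{spa2025} capture this tension in a model with $N$ individuals, a budget~$B$, and a horizon~$T$. Their main theorem concerns a planner who spends the whole budget at one time. It states that postponing a fully effective treatment beyond time~$t$ can raise welfare only if $t$ is less than
\begin{equation}
\label{eq:spa}
\tspa \coloneqq \frac T2+\Big(\frac{G+\gamma+\gamma^{-1}}{4}+1\Big)\big((\gamma+1)L+1\big),
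\qquad L\coloneqq\ln\frac NB .
\end{equation}
Here $\gamma$ measures how often risk produces a warning signal, and a smaller $G$ means a more unequal population. To our knowledge this is the best previous bound, and no matching lower bound was known. It leaves open whether a planner should ever wait for a constant fraction of a long horizon.

We answer two questions about this model:
\begin{enumerate}
\item \emph{Deadline:} What is the last time at which one more round of observations can raise welfare?
\item \emph{Optimal time:} At what time is welfare highest?
\end{enumerate}
The answers can have different orders of magnitude, because welfare need not be unimodal in time. In this overview we treat $\gamma$ and $G$ as constants and take $T\ge L\ge1$.

For the first question, we prove a deadline that is independent of both the horizon and the utility function (Theorem~\ref{thm:general}). As $L$ grows, it is asymptotic to
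\[
c_\gamma L^2,\qquad\text{where}\quad c_\gamma\coloneqq\frac{1}{2(\gamma+1)\ln^2(1+1/\gamma)} .
\]
The utility only has to be monotone. The concavity and decay conditions of the earlier analysis are not needed. For fully effective treatments we refine the deadline to order $\min\{L^2,\sqrt{TL}\}$ (Theorem~\ref{thm:effective}). Neither deadline can be lowered by a constant factor, even if $G$ is allowed to grow (Theorem~\ref{thm:tight}).

For the second question, we show that the best time to give a fully effective treatment has order
\[
L\cdot\min\{L,\ln(T/L)\}
\]
whenever $L$ and $T/L$ are large (Theorems~\ref{thm:log} and~\ref{thm:order}). The upper and lower bounds both hold for every admissible prior. In the range $1\ll\ln(T/L)\ll L$, the optimal time is asymptotic to $c_\gamma L\ln(T/L)$.

The useful waiting period is therefore set mainly by the scarcity of resources. The horizon has at most a logarithmic effect on the optimal time, and that effect is capped. Appendix~\ref{app:related} discusses related work and identifies the ingredients that we take from it.

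\section{Model and preliminaries}
\label{sec:model}

We use the model of \citet{spa2025}. As in their analysis, we work in the limit of many individuals. All masses and welfare values are divided by~$N$. Appendix~\ref{app:notation} collects the notation.

Each individual has a hidden failure probability $p$, drawn from a density~$\gP$ on $[0,1]$. We write $x\coloneqq1-p$, and $\E$ denotes expectation over $p\sim\gP$. Time runs over $t=1,\dots,T$. An untreated individual fails with probability~$p$ between consecutive steps, and so is still \emph{active} at time~$t$ with probability~$x^{t-1}$.

\begin{definition}[$G$-decaying function]
Let $G\ge0$. A positive function $\rho$ on $[0,1)$ is \emph{$G$-decaying} if $\rho(p)$ is non-increasing and $\rho(p)/(1-p)^G$ is non-decreasing.
\end{definition}

For differentiable densities this is the condition $-G\rho/(1-p)\le\rho'\le0$ of \citet{spa2025}. We assume throughout that $\gP$ is $G$-decaying. The two extreme cases are the uniform prior and $\Beta(1,G+1)$, whose density is $(G+1)x^G$.

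\paragraph{Prediction and ranking.}
At every step, each active individual produces an independent binary signal. It is positive with probability
\[
\tp\coloneqq1-(1-p)^\gamma,\qquad\gamma\ge1 .
\]
The planner ranks active individuals by their number $y^t$ of positive signals up to time~$t$. We write $\pi_k^t(p)$ and $S_k^t(p)$ for the probabilities that a $\mathrm{Binomial}(t,\tp)$ variable equals~$k$ and is at least~$k$, respectively. The mass of active individuals with $y^t\ge k$ is
\[
Q_k^t\coloneqq\E[x^{t-1}S_k^t],
\]
which is zero for $k>t$.

\paragraph{Targeting and allocation.}
Treating an individual at time~$t$ yields utility $u^t(p)$. All utilities in this paper are \emph{monotone}, meaning bounded, non-negative, non-decreasing in~$p$, and non-increasing in~$t$. Given a budget~$c$ at time~$t$, the planner treats active individuals in descending order of~$y^t$, breaking ties at random, until the budget or the pool runs out. We call the resulting total utility $W^t(c)$. The actual budget is $b\coloneqq B/N\in(0,1)$, and we abbreviate $W^t\coloneqq W^t(b)$. The \emph{optimal time} $\topt$ is the earliest maximizer of~$W^t$.

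\begin{example}[Fully effective treatment]
If treatment rules out all later failures, then $u^t(p)=1-x^{T-t}$. A resource is wasted exactly when its recipient would have survived anyway. Hence
\begin{equation}
\label{eq:waste}
W^t(Q_k^t)=Q_k^t-R_k^t,\qquad\text{where}\quad R_k^t\coloneqq\E[x^{T-1}S_k^t].
\end{equation}
\end{example}

Our bounds use the following quantities, none of which depends on~$T$:
\begin{equation}
\label{eq:params}
\ell\coloneqq\ln\Big(1+\frac1\gamma\Big),\qquad
K\coloneqq1+\frac L\ell,\qquad
a\coloneqq\frac{K+2G}{2(\gamma+1)},\qquad
\tw\coloneqq2K+G-1 .
\end{equation}
Since $\ell\ge1/(\gamma+1)$, we have $K\le(\gamma+1)L+1$. The \emph{cutoff}, which is the smallest signal count among the treated, never exceeds $K-1$ (Lemma~\ref{lem:cutoff}).

\section{Ranking cutoffs over time}
\label{sec:cutoffs}

Waiting is useful when it lets the planner demand more positive signals from recipients and still spend the whole budget. We therefore first study how the mass $Q_m^t$ above a fixed level~$m$ changes. This question involves neither the utility nor the horizon.

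\paragraph{Inflow and outflow.}
An individual joins the group $\{y\ge m\}$ by surviving at level $m-1$ and then producing a positive signal. An individual leaves it by failing. For $1\le m\le t$, the identity $S_m^{t+1}=S_m^t+\tp\,\pi_{m-1}^t$ gives
\begin{equation}
\label{eq:flows}
Q_m^{t+1}-Q_m^t=\underbrace{\E[x^t\tp\,\pi_{m-1}^t]}_{\In_m^t}-\underbrace{\E[x^{t-1}p\,S_m^t]}_{\Out_m^t}.
\end{equation}

\paragraph{Main result.}
The next theorem limits how long, and by how much, inflow can exceed outflow.

\begin{thm}[Excess inflow]
\label{thm:flow}
Let $m$ be an integer with $1\le m\le K$, and suppose $z\coloneqq t-\tw>0$. If $\In_m^t=(1+\sigma)\Out_m^t$ with $\sigma\ge0$, then
\begin{equation}
\label{eq:flowthm}
\frac zK+\sigma\cdot\frac{z\,(t+1+G)}{(\gamma+1)(t+1)}\le a .
\end{equation}
In particular, $Q_m^{t+1}\le Q_m^t$ for all $t\ge\tw+Ka$.
\end{thm}

\paragraph{Why the time is quadratic in the level.}
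The proof shows that $\Beta(1,G+1)$ maximizes the ratio of inflow to outflow. For this prior, $Q_m^t$ has an exact product formula. When $t$ is much larger than $m+G$, the formula reads
\[
\ln Q_m^t\approx\text{const}-\ln t-\frac{m(m+2G)}{2(\gamma+1)\,t}.
\]
The term $-\ln t$ reflects the shrinking pool. The last term is a penalty for having to collect $m$ positive signals in only $t$ rounds. Their derivatives cancel at $t=m(m+2G)/(2(\gamma+1))$, which is $Ka$ when $m=K$. The proof in Appendix~\ref{app:proofs} works with the exact formula.

\section{One-time allocation}
\label{sec:one-time}

We now turn Theorem~\ref{thm:flow} into deadlines for allocation.

\begin{nnthm}[Informal]
There is a deadline, determined only by the budget, the level of inequality, and the signal rate, after which waiting cannot raise welfare under any monotone utility. For fully effective treatments, a short horizon brings the deadline forward. Both deadlines are asymptotically the best possible.
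\end{nnthm}

Two facts link welfare to the previous section. First, $W^t(c)$ is concave and piecewise linear in~$c$. So if waiting helps at the actual budget, it also helps at a budget $Q_m^{t+1}$, with $m\le K$, that exactly covers the top levels at time $t+1$. Second, people who are active with $m$ or more positive signals at time~$t$ are stochastically at higher risk than those who meet the same description at time $t+1$. The later group can be worth waiting for only if it is larger. Lemma~\ref{lem:breakpoints} makes this precise.

\subsection{Fully effective treatments}

\begin{thm}[Deadline for fully effective treatments]
\label{thm:effective}
With fully effective treatments, $W^{t+1}>W^t$ is possible only if $t<t^*\coloneqq\tw+z^*$, where $z^*$ is the positive solution of
\[
\frac zK+\frac{z^2}T=a .
\]
In particular,
\[
t^*\le2K+G-1+\min\left\{\frac{K(K+2G)}{2(\gamma+1)},\ \sqrt{\frac{T\,(K+2G)}{2(\gamma+1)}}\right\}.
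\]
\end{thm}

This improves Theorem~4.3 of \citet{spa2025}, which gives the deadline~\eqref{eq:spa}. As $T$ grows, $t^*$ stays bounded while $\tspa$ grows linearly. The improvement is not confined to long horizons. If $B\le N/5$, then $t^*<\tspa$ whenever $\tspa\le T$, and so whenever the earlier bound excludes any time at all (Proposition~\ref{prop:compare}). For example, take a uniform prior, $\gamma=2$, and $B/N=10\%$. Then $\tspa\approx T/2+12.9$, whereas $t^*<20$ for every~$T$.

\subsection{General utilities}

The horizon-free part of Theorem~\ref{thm:effective} holds for all monotone utilities. The other part extends to the following class, introduced by \citet{spa2025}.

\begin{definition}[$(\lambda_1,\lambda_2)$-decaying utility]
\label{def:utility}
Let $\lambda_1,\lambda_2>0$. A differentiable monotone utility with $u^t(0)=0$ is \emph{$(\lambda_1,\lambda_2)$-decaying} if, for all $t$ and~$p$,
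\[
x\,u^{t+1}(p)\le u^t(p)-\lambda_1p
\qquad\text{and}\qquad
x\,(u^t)'(p)\le\big(\lambda_2-u^t(p)\big)\,(u^t)'(0).
\]
\end{definition}

Fully effective treatments satisfy both conditions with equality for $\lambda_1=\lambda_2=1$.

\begin{thm}[Deadline for general utilities]
\label{thm:general}
Suppose $W^{t+1}>W^t$.
\begin{enumerate}
\item For every monotone utility and every horizon,
\[
t<t^\infty\coloneqq\tw+Ka=2K+G-1+\frac{K(K+2G)}{2(\gamma+1)} .
\]
\item If the utility is $(\lambda_1,\lambda_2)$-decaying with $\lambda_1\ge\lambda_2$, and $z\coloneqq t-\tw>0$, then also
\[
(u^{t+1})'(0)>\frac{\lambda_1}{\lambda_2}\left(\frac{z\,(t+1+G)}{a-z/K}-G\right).
\]
\end{enumerate}
\end{thm}

Theorem~4.5 of \citet{spa2025} requires $(u^{t+1})'(0)$ to exceed a quantity that is at most linear in~$t$. It thus permits arbitrarily long delays if the utility is steep enough at zero. The requirement in part~2 grows at least quadratically and becomes infinite at~$t^\infty$. By part~1, a planner can apply the deadline $t^\infty$ without knowing how effective the treatment is.

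\subsection{Tightness of the deadlines}

We write $f\sim g$ if $f/g\to1$.

\begin{thm}[Matching lower bounds]
\label{thm:tight}
Fix $\gamma\ge1$ and let $m\to\infty$ through the integers. Let $G=G_m\ge0$ be any sequence, let the prior be $\Beta(1,G+1)$, and let treatments be fully effective.
\begin{enumerate}
\item Suppose the horizons $T=T_m$ satisfy $T/(m+G)\to\infty$, and fix $\varepsilon\in(0,1)$. There are budgets with $K\sim m$ and times $t\sim(1-\varepsilon)t^*$ such that $W^{t+1}>W^t$ for all large~$m$.
\item There are budgets with $K\sim m$ such that $\topt\sim t^\infty$, provided that $T_m$ grows fast enough.
\end{enumerate}
\end{thm}

Because $G_m$ is arbitrary, the deadlines have the correct joint dependence on scarcity and inequality. Part~2 shows that, over very long horizons, it can be optimal to wait almost until~$t^\infty$.

\section{The optimal allocation time}
\label{sec:optimal}

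A deadline locates the last local increase in welfare. The global maximum can come much earlier. In this section, treatments are fully effective.

\subsection{A logarithmic upper bound}

\begin{thm}[Logarithmic dependence on the horizon]
\label{thm:log}
For every budget, horizon, and $G$-decaying prior,
\[
\topt\le8\,(K+G)\,\ln\Big(8+\frac T{K+G}\Big).
\]
\end{thm}

The proof compares allocating at time~$n$ with cutoff~$m$ to allocating at time $n/2$. When $n\ll T$, halving the time divides the waste $R_m^n$ by about~$2^m$. To spend the same budget, the planner may have to lower the cutoff by $O(m(K+G)/n)$ levels. Each level multiplies the waste by a factor of order $T/n$. The earlier allocation wins once $n$ exceeds a constant multiple of $(K+G)\ln(T/n)$.

\subsection{The exact order}

The upper bounds in Theorems~\ref{thm:general} and~\ref{thm:log} together give the right order on every instance with a small budget and a long horizon.

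\begin{thm}[Optimal time]
\label{thm:order}
Fix $\gamma\ge1$ and $G\ge0$, and let $\Lambda\coloneqq\ln(T/L)$. The following hold uniformly over all $G$-decaying priors.
\begin{enumerate}
\item There is a constant $C=C(\gamma,G)$ such that, whenever $L\ge C$ and $\Lambda\ge C$,
\[
C^{-1}L\min\{L,\Lambda\}\le\topt\le C\,L\min\{L,\Lambda\}.
\]
\item If $\Lambda\to\infty$ and $\Lambda/L\to0$, then
\[
\topt\sim c_\gamma L\Lambda=\frac{\ln(N/B)\,\ln(T/L)}{2(\gamma+1)\ln^2(1+1/\gamma)} .
\]
\end{enumerate}
\end{thm}

The lower bound shows that the planner can also act too early. For instance, let $T$ be of order~$L^2$. The best time then has order $L\ln L$, and the deadline $t^*$ has order $L^{3/2}$. The bound~\eqref{eq:spa} has order~$L^2$.

\section{Discussion}
\label{sec:discussion}

\citet{spa2025} argued that a larger budget and greater inequality both favor early action. Our deadlines give the sharp form of these two effects and remove the term proportional to the horizon. After a time that does not depend on~$T$, every group that the planner might target is both shrinking and becoming less needy.

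Several questions remain. Our leading constants are asymptotic, and the additive term $\tw$ may be loose for moderate budgets. The lower bounds of Theorem~\ref{thm:tight} use specially chosen budgets. For a general budget with $\ln(T/L)$ of order $L$ or larger, we determine $\topt$ only up to a constant factor. We also do not treat budgets that can be spread over time.

Finally, our results inherit the assumptions of the model: a large population, risks that stay constant, a specific signal law, and a $G$-decaying prior. The reduction in Lemma~\ref{lem:breakpoints} rests only on monotonicity and a bound on the cutoff, so it may be useful for other priors and signals. The quantitative bounds would have to be derived again in those settings.

\appendix

\section{Notational conventions}
\label{app:notation}

Superscripts on $u,\pi,S,Q,R,W$ denote time, while superscripts on~$x$ are powers. A function of risk is called increasing or decreasing with respect to~$p$. For a positive weight $w$ on $(0,1)$, the weighted average of~$g$ is
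\[
\avg gw\coloneqq\int_0^1gw\dif p\Big/\int_0^1w\dif p .
\]

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$x$, $\tp$ & $1-p$ and $1-x^\gamma$\\
$b$, $L$, $\Lambda$ & $B/N$, $\ln(N/B)$, and $\ln(T/L)$\\
$\ell$, $K$, $a$, $\tw$ & Parameters defined in \eqref{eq:params}\\
$\pi_k^t$, $S_k^t$ & Binomial probabilities of exactly $k$ and at least $k$ positive signals\\
$Q_k^t$ & Mass that is active at time $t$ with $y^t\ge k$\\
$R_k^t$ & The part of that mass that would survive to $T$ without treatment\\
$\In_m^t$, $\Out_m^t$ & Flows defined in \eqref{eq:flows}\\
$W^t(c)$ & Welfare from allocating budget $c$ at time $t$\\
$F(s,t,m)$ & The integral evaluated in \eqref{eq:F}\\
\bottomrule
\end{tabular}
\end{center}

\section{Related work}
\label{app:related}

\paragraph{Timing of allocation.}
The model, both decay conditions, and the question are due to \citet{spa2025}. We also use three ideas from their proofs: likelihood-ratio comparisons of posteriors, the logarithmic bound on the cutoff, and the accounting of who enters and leaves the treated group in one step. In particular, they observe that inflow must be at least outflow for waiting to help. They then bound the outflow by the failures at a single signal level, which loses a constant factor.

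At late times, inflow and outflow nearly cancel, so a horizon-free deadline needs their ratio to higher precision. We obtain that precision by identifying the extremal prior and summing over all levels exactly. The reduction to breakpoints, the comparison of distant times, and the lower bounds are the other new ingredients.

\citet{alhamidi2026} study the same model with an unknown prior. They determine which moments a short observation window identifies, and when those moments determine the best date. Our question is different, but the results are complementary, since our upper bounds depend on the prior only through~$G$. \citet{abebe2020} allocate subsidies to individuals who face income shocks and whose parameters are known.

\paragraph{Prediction for allocation.}
In static settings, \citet{perdomo2024} and \citet{fischer2025} compare better prediction with wider access. \citet{shirali2024} compare individual targeting with targeting by aggregate units. \citet{casacuberta2026} show that coarse estimates can be enough for a nearly optimal allocation.

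\paragraph{Mathematical tools.}
The selection of low-risk individuals by survival is the subject of frailty models \citep{vaupel1979}. Lemma~\ref{lem:tilt} is Chebyshev's association inequality, in the form familiar from monotone likelihood ratios \citep{karlin1956}. Lemma~\ref{lem:product} uses the classical description of exponential order statistics \citep{renyi1953}.

\section{Supplementary statements}
\label{app:statements}

\subsection{General statements}

\begin{lemma}[Reweighting]
\label{lem:tilt}
Let $g$ be non-decreasing and let $h$ be positive and non-decreasing. Then $\avg g{wh}\ge\avg gw$, provided the integrals are finite. In particular, if $\rho$ is $G$-decaying,
\[
\avg g{wx^G}\le\avg g{w\rho}\le\avg gw .
\]
All inequalities reverse if $g$ is non-increasing.
\end{lemma}

\begin{proof}
Integrate $(g(p)-g(p'))(h(p)-h(p'))w(p)w(p')\ge0$ over $p$ and~$p'$. For the second claim, take $h=\rho/x^G$ with weight $wx^G$, and $h=1/\rho$ with weight $w\rho$.
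\end{proof}

\begin{lemma}[Binomial ratios]
\label{lem:binomial}
Let $1\le m\le t\le n$. On $(0,1)$, the functions $S_m^t/(\tp\,\pi_{m-1}^t)$ and $S_m^t/S_{m-1}^t$ are non-decreasing, and $S_m^n/S_m^t$ is non-increasing.
\end{lemma}

\begin{proof}
The first function is a positive combination of the increasing functions $\tp^{\,i}(1-\tp)^{-i-1}$ for $0\le i\le t-m$. It follows that both $S_{m-1}^t/S_m^t=1+\pi_{m-1}^t/S_m^t$ and $S_m^{t+1}/S_m^t=1+\tp\,\pi_{m-1}^t/S_m^t$ are non-increasing. Multiplying the latter ratios over consecutive times gives the last claim.
\end{proof}

\begin{lemma}[Product formula]
\label{lem:product}
For real $s>0$ and integers $0\le m\le t$,
\begin{equation}
\label{eq:F}
F(s,t,m)\coloneqq\int_0^1x^{s-1}S_m^t\dif p=\frac1s\prod_{j=0}^{m-1}\frac{\gamma(t-j)}{\gamma(t-j)+s}.
\end{equation}
In particular,
\begin{equation}
\label{eq:logF}
-\ln F(t+G,t,m)=\ln(t+G)+m\ell+\sum_{j=0}^{m-1}\ln\Big(1+\frac{G+j}{(\gamma+1)(t-j)}\Big).
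\end{equation}
Moreover, if $m\ge1$,
\begin{equation}
\label{eq:mean}
\avg\tp{x^{s-1}\pi_{m-1}^t}=\frac{\gamma m}{\gamma(t+1)+s}.
\end{equation}
\end{lemma}

\begin{proof}
Substitute $x=e^{-r}$. Then $sF(s,t,m)$ is the probability that at least $m$ of $t$ independent exponential clocks of rate~$\gamma$ ring before an independent clock of rate~$s$. After $j$ of the $t$ clocks have rung, another of them rings next with probability $\gamma(t-j)/(\gamma(t-j)+s)$. This proves~\eqref{eq:F}. Equation~\eqref{eq:logF} follows from $\gamma(t-j)+t+G=(\gamma+1)(t-j)+G+j$. Finally, under the weight $x^{s-1}\pi_{m-1}^t$, the variable $\tp$ has distribution $\Beta(m,\,t-m+1+s/\gamma)$, whose mean is~\eqref{eq:mean}.
\end{proof}

\subsection{Statements about the effect of waiting}

The bound on~$k$ in the next lemma is due to \citet{spa2025}. We give a short proof from the product formula.

\begin{lemma}[Cutoff]
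\label{lem:cutoff}
For all $m\ge1$ we have $Q_m^t\le e^{-\ell}Q_{m-1}^t$. Hence $Q_k^t\le e^{-k\ell}$, and $Q_k^t\ge b$ implies $k\le K-1$.
\end{lemma}

\begin{proof}
We may assume $m\le t$. The ratio $Q_m^t/Q_{m-1}^t$ is the average of the non-decreasing function $S_m^t/S_{m-1}^t$ under the weight $x^{t-1}S_{m-1}^t\gP$. By Lemma~\ref{lem:tilt}, it is at most
\[
\frac{F(t,t,m)}{F(t,t,m-1)}=\frac{\gamma(t-m+1)}{\gamma(t-m+1)+t}\le\frac\gamma{\gamma+1}=e^{-\ell}.
\]
The remaining claims follow from $Q_0^t\le1$.
\end{proof}

We next record the shape of $W^t(c)$. Since $\pi_{k+1}^t/\pi_k^t$ is increasing, Lemma~\ref{lem:tilt} shows that the average utility at level $y^t=k$ is non-decreasing in~$k$. Thus ranking by $y^t$ is optimal among all rules that treat a random fraction of each level. The function $W^t(c)$ is non-decreasing and concave, with $W^t(0)=0$. It is linear on each interval $[Q_{k+1}^t,Q_k^t]$ and constant for $c\ge Q_0^t$.

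\begin{lemma}[Reduction to breakpoints]
\label{lem:breakpoints}
Let the utility be monotone and let $t<n$. If $W^n(b)>W^t(b)$, then some integer $m$ with $1\le m\le\min\{K,n\}$ satisfies
\[
W^n(Q_m^n)>W^t(Q_m^n)\qquad\text{and}\qquad Q_m^n>Q_m^t .
\]
\end{lemma}

\begin{proof}
We first find $m$ with $0\le m\le\min\{K,n\}$ that satisfies the first inequality. If $b\ge Q_0^n$, then $W^n(Q_0^n)=W^n(b)>W^t(b)\ge W^t(Q_0^n)$, so $m=0$ works. Otherwise $Q_{k+1}^n<b\le Q_k^n$ for some $k\le n$, and $k+1\le K$ by Lemma~\ref{lem:cutoff}. The function $W^n-W^t$ is convex on $[Q_{k+1}^n,Q_k^n]$, so it is positive at an endpoint. That endpoint is not $Q_{n+1}^n=0$, where the function vanishes.

Now suppose $Q_m^n\le Q_m^t$, which forces $m\le t$. Put $w=x^{t-1}S_m^t\gP$ and $w'=x^{n-1}S_m^n\gP$. The ratio $w/w'$ is non-decreasing, by Lemma~\ref{lem:binomial} if $m\ge1$ and trivially if $m=0$. At time~$t$, the planner can treat a random subset of mass $Q_m^n$ among the active individuals with $y^t\ge m$. Therefore
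\[
W^t(Q_m^n)\ge Q_m^n\avg{u^t}w\ge Q_m^n\avg{u^n}w\ge Q_m^n\avg{u^n}{w'}=W^n(Q_m^n),
\]
a contradiction. So $Q_m^n>Q_m^t$. This excludes $m=0$, because $Q_0^n\le Q_0^t$.
\end{proof}

\begin{lemma}[One step at a breakpoint]
\label{lem:exchange}
Let the utility be $(\lambda_1,\lambda_2)$-decaying with $\lambda_1\ge\lambda_2$. Let $n=t+1$ and $1\le m\le t$, and suppose $\In_m^t=(1+\sigma)\Out_m^t$ with $\sigma>0$. Put
\[
\pi=\pi_{m-1}^t,\qquad v=\lambda_1-u^n,\qquad
\theta=\frac{\In_m^t-\Out_m^t}{\E[x^{t-1}\pi]},\qquad
H=\frac{\lambda_2}{\lambda_1}(u^n)'(0).
\]
Then
\begin{equation}
\label{eq:exchange}
W^n(Q_m^n)-W^t(Q_m^n)\le\E\big[x^t\pi v\,(\theta-\tp)\big],
\end{equation}
with equality for fully effective treatments. If the left-hand side is positive, then $\sigma(G+H)>(\gamma+1)n$.
\end{lemma}

\begin{proof}
By the definition of $\In_m^t$,
\begin{equation}
\label{eq:theta}
\theta=\frac\sigma{1+\sigma}\cdot\avg\tp{x^t\pi\gP}\cdot\avg x{x^{t-1}\pi\gP},
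\end{equation}
so $0<\theta<1$. By~\eqref{eq:flows}, the budget $c=Q_m^n$ covers at time~$t$ all levels from $m$ upward and a fraction~$\theta$ of level $m-1$. Hence
\begin{align*}
W^t(c)&=\lambda_1c-\E\big[x^{t-1}(S_m^t+\theta\pi)(\lambda_1-u^t)\big],\\
W^n(c)&=\lambda_1c-\E\big[x^t(S_m^t+\tp\,\pi)\,v\big].
\end{align*}
The first condition in Definition~\ref{def:utility} says that $\lambda_1-u^t\le xv$, with equality for fully effective treatments. Subtracting the two lines gives~\eqref{eq:exchange}.

Since $u^n\ge0$ and $\lambda_1\ge\lambda_2$, we have $\lambda_2-u^n\le(\lambda_2/\lambda_1)v$. The second condition in Definition~\ref{def:utility} then gives $0\le-xv'\le Hv$. So $v$ is non-increasing and $v/x^H$ is non-decreasing. As $v(0)=\lambda_1>0$, the function $v$ is positive on $[0,1)$, and $v\gP$ is $(G+H)$-decaying. If the left-hand side of~\eqref{eq:exchange} is positive, Lemma~\ref{lem:tilt} and~\eqref{eq:mean} give
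\[
\theta>\avg\tp{x^t\pi v\gP}\ge\avg\tp{x^{t+G+H}\pi}=\frac{\gamma m}{(\gamma+1)n+G+H}.
\]
The same two facts applied to~\eqref{eq:theta} give $\theta\le\frac\sigma{1+\sigma}\cdot\frac{\gamma m}{(\gamma+1)n}$. Combining the two bounds yields $\sigma(G+H)>(\gamma+1)n$.
\end{proof}

\subsection{Comparison with the earlier deadline}

\begin{proposition}
\label{prop:compare}
If $B\le N/5$ and $\tspa\le T$, then $t^*<\tspa$.
\end{proposition}

\begin{proof}
Let $K_0=(\gamma+1)L+1$. Then $K_0\ge K$ and $K_0\ge2\ln5+1>4$. Since $\gamma+\gamma^{-1}\ge2$, we have $\tspa\ge T/2+G+\frac32K_0$. The assumption $\tspa\le T$ gives $T\ge2G+3K_0$, so $a\le(K_0+2G)/4\le(T-2K_0)/4$. Hence $z^*\le\sqrt{aT}\le(T-K_0)/2$, and $t^*<2K_0+G+(T-K_0)/2\le\tspa$.
\end{proof}

\section{Missing proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:flow}}

Write $n=t+1$, $s=n+G$, and $D=\gamma n+s$, and drop the indices on $\In$ and $\Out$. Since $n=z+2K+G>2m$, we have $m\le t$.

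\emph{Step 1: the extremal prior.} The ratio $\Out/\In$ is the average of
\[
\frac px\cdot\frac{S_m^t}{\tp\,\pi_{m-1}^t}
\]
under the weight $x^t\tp\,\pi_{m-1}^t\gP$. This function is non-decreasing by Lemma~\ref{lem:binomial}. By Lemma~\ref{lem:tilt}, the ratio is smallest when $\gP=(G+1)x^G$.

\emph{Step 2: the exact ratio.} For this prior,
\[
\frac{\In}{G+1}=F(s,n,m)-F(s,t,m),\qquad
\frac{\Out}{G+1}=F(s-1,t,m)-F(s,t,m).
\]
By~\eqref{eq:F},
\begin{align*}
\frac{F(s,n,m)}{F(s,t,m)}&=\frac{n(D-\gamma m)}{(n-m)D}=1+\frac{ms}{(n-m)D},\\
\frac{F(s-1,t,m)}{F(s,t,m)}&=\frac s{s-1}\prod_{i=1}^m\frac{D-\gamma i}{D-\gamma i-1}\eqqcolon\Pi .
\end{align*}
Thus, for the prior $\Beta(1,G+1)$,
\begin{equation}
\label{eq:exact}
\frac\Out\In=\frac{n-m}s\cdot\frac Dm\,(\Pi-1).
\end{equation}

\emph{Step 3: a second-order estimate.} We have $\ln\frac y{y-1}\ge\frac1y$ for $y>1$, and $\frac1{D-\gamma i}\ge\frac1D+\frac{\gamma i}{D^2}$. So $\ln\Pi\ge\frac1s+\frac mD+\frac{\gamma m^2}{2D^2}$. Using $\Pi-1\ge\ln\Pi+\frac12\ln^2\Pi$, we get
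\[
\Pi-1\ge\frac1s+\frac mD+\frac{(\gamma+1)m^2}{2D^2}.
\]
Since $(\gamma+1)n\le D\le(\gamma+1)s$, Steps 1 and~2 show that every $G$-decaying prior satisfies
\[
\frac1{1+\sigma}=\frac\Out\In\ge\frac{n-m}s\Big(1+\frac m{2s}+\frac{(\gamma+1)n}{ms}\Big).
\]

\emph{Step 4: rearranging.} As $\sigma\ge0$, the last inequality implies
\[
\frac s{n-m}-1\ge\sigma+\frac m{2s}+\frac{(\gamma+1)n}{ms}.
\]
Multiplied by~$s$, the left-hand side becomes $m+G+(m+G)^2/(n-m)$. Now use $(m+G)^2\le(m/2+G)(2m+G)$, followed by $m\le K$ and $n-m\ge z$:
\[
\sigma s+\frac{(\gamma+1)n}K
\le\Big(\frac m2+G\Big)\Big(1+\frac{2m+G}{n-m}\Big)
\le(\gamma+1)\,a\,\Big(1+\frac{2K+G}z\Big)=(\gamma+1)\,a\,\frac nz .
\]
Multiplying by $z/((\gamma+1)n)$ gives~\eqref{eq:flowthm}. If $Q_m^{t+1}>Q_m^t$, then $\sigma>0$, and \eqref{eq:flowthm} forces $z<Ka$. \qed

\subsection{Proof of Theorem~\ref{thm:effective}}

We apply Theorem~\ref{thm:general}, which is proved next. Suppose $W^{t+1}>W^t$ and put $n=t+1\le T$. We may assume $z=t-\tw>0$. The utility is $(1,1)$-decaying with $(u^n)'(0)=T-n$. Part~1 gives $a-z/K>0$, and part~2 gives $(T+G)(a-z/K)>z(n+G)$. Since $(n+G)/(T+G)\ge n/T>z/T$, we conclude that $z/K+z^2/T<a$. This means $z<z^*$. Dropping either term in the equation for $z^*$ shows that $z^*\le\min\{Ka,\sqrt{aT}\}$. \qed

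\subsection{Proof of Theorem~\ref{thm:general}}

Put $n=t+1$. We may assume $z=t-\tw>0$. Take $m$ from Lemma~\ref{lem:breakpoints}. Then $m\le K<n/2$, so $m\le t$. Since $Q_m^n>Q_m^t$, we have $\In_m^t=(1+\sigma)\Out_m^t$ with $\sigma>0$. Theorem~\ref{thm:flow} gives $z<Ka$, which is part~1.

For part~2, Lemma~\ref{lem:exchange} gives $\sigma(G+H)>(\gamma+1)n$, where $H=(\lambda_2/\lambda_1)(u^n)'(0)$. Together with~\eqref{eq:flowthm}, this yields
\[
(G+H)\Big(a-\frac zK\Big)\ge\frac{\sigma(G+H)}{(\gamma+1)n}\cdot z\,(n+G)>z\,(n+G).
\]
Solving for $(u^n)'(0)$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

Let $a_m=(m+2G)/(2(\gamma+1))$, which has order $m+G$. For the prior $\Beta(1,G+1)$ we have $Q_m^n=(G+1)F(n+G,n,m)$. If $n/(m+G)\to\infty$ and $n\le ma_m$, then $(n+G)/(G+1)=O(m^2)$, and \eqref{eq:logF} gives
\begin{equation}
\label{eq:budget}
-\ln Q_m^n=m\ell+o(m).
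\end{equation}

\paragraph{Part 1.}
Let $z_m$ be the positive solution of $z/m+z^2/T=a_m$. Then
\[
\min\{ma_m/2,\sqrt{a_mT/2}\}\le z_m\le\min\{ma_m,\sqrt{a_mT}\},
\]
so $z_m/(m+G)\to\infty$ and $z_m=o(T)$. Choose $n=\lfloor(1-\varepsilon)z_m\rfloor$, $t=n-1$, and $b=Q_m^n$. By~\eqref{eq:budget}, $K\sim m$. The coefficients in the equations for $z^*$ and $z_m$ then agree up to factors $1+o(1)$, so $z^*\sim z_m$. Also $\tw=o(z_m)$. Hence $t\sim(1-\varepsilon)t^*$.

It remains to show that $W^n>W^t$. Put $\eta=(m+G)/n$, which tends to zero. We have $1/n=o(\eta)$, and $(\gamma+1)/m\le\eta$ because $n\le ma_m$. In the notation of~\eqref{eq:exact}, $s=n(1+O(\eta))$ and $D=(\gamma+1)n(1+O(\eta))$. The inequality $\ln\frac y{y-1}\le\frac1{y-1}$ gives
\[
\ln\Pi\le\frac1{s-1}+\sum_{i=1}^m\frac1{D-\gamma i-1}
=\frac mD\Big(1+\frac{\gamma+1}m+\frac{\gamma m}{2D}+o(\eta)\Big).
\]
Passing from $\ln\Pi$ to $\Pi-1$ adds $m/(2D)+o(\eta)$ inside the parentheses. We also have $(\gamma+1)m/(2D)=m/(2n)+o(\eta)$ and $(n-m)/s=1-\eta+o(\eta)$. So \eqref{eq:exact} yields
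\[
1-\frac\Out\In\ge\eta-\frac m{2n}-\frac{\gamma+1}m-o(\eta)
=\frac{\gamma+1}n\Big(a_m-\frac nm-o(a_m)\Big).
\]
By the choice of~$n$, we have $a_m-n/m\ge n^2/T+\varepsilon a_m$. In particular $\In>\Out$ for large~$m$, so Lemma~\ref{lem:exchange} applies.

The first factor in~\eqref{eq:theta} is $1-\Out/\In$. The second is $\gamma m/D$, by~\eqref{eq:mean}. Since $x\ge1-\tp$, the third is at least $1-\gamma m/(D-1)=1-o(1)$. Therefore, for large~$m$,
\[
\theta\ge\frac{\gamma m}{n^2}\Big(a_m-\frac nm-o(a_m)\Big)>\frac{\gamma m}T>\frac{\gamma m}{\gamma n+T+G}=\avg\tp{x^{T-1}\pi\gP}.
\]
For fully effective treatments, \eqref{eq:exchange} is an equality and $x^tv=x^{T-1}$. Hence $W^n>W^t$.

\paragraph{Part 2.}
Let $A=m(m-1+2G)/(2(\gamma+1))$, so that $A\le ma_m$ and $A\sim ma_m$. The product formula extends $Q_m^t$ to real $t\ge m$, and
\[
\frac{\mathrm d}{\mathrm dt}\ln Q_m^t
=-\frac1{t+G}+\sum_{j=0}^{m-1}\frac{G+j}{(t-j)\big(\gamma(t-j)+t+G\big)}
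\ge\frac1{t+G}\Big(\frac At-1\Big).
\]
Choose $b=\max_nQ_m^n$, where $n$ ranges over the positive integers. The maximum exists because $Q_m^n\to0$ as $n\to\infty$. By the last display, every maximizer is at least $\lfloor A\rfloor$. Since $Q_m^{\lfloor A\rfloor}\le b\le e^{-m\ell}$, \eqref{eq:budget} gives $K\sim m$. Consequently $t^\infty\sim A$.

Now fix $m$ and let $T\to\infty$. For fixed $k\le t$, we have $R_k^t=(G+1)F(T+G,t,k)=\Theta(T^{-k-1})$. At a maximizer~$n$, \eqref{eq:waste} gives $b-W^n=\Theta(T^{-m-1})$. At any other fixed time~$t$ we have $Q_m^t<b$. Then either a fixed amount of budget is unspent, or a fixed positive fraction of some level $k\le m-1$ is treated. Treating all of level~$k$ wastes $R_k^t-R_{k+1}^t=\Theta(T^{-k-1})$, so in both cases $b-W^t=\Omega(T^{-m})$.

By Theorem~\ref{thm:general}, $\topt<t^\infty+1$ for every~$T$, so only finitely many times compete. For large~$T$, the time $\topt$ must therefore be a maximizer of~$Q_m^n$. This gives $\lfloor A\rfloor\le\topt<t^\infty+1$. \qed

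\subsection{Proof of Theorem~\ref{thm:log}}

Let $\kappa=K+G\ge1$ and $n=\topt$. Suppose that $n>8\kappa\ln(8+T/\kappa)$. Put $t=\lfloor n/2\rfloor$, $\tau=t/\kappa$, and $\zeta=T/(\gamma t)$. Then
\[
\tau>4\ln(8+T/\kappa)-\tfrac12>7,\qquad T\ge2t>14\kappa .
\]
Also $1+\zeta\le3T/(2t)\le3T/(14\kappa)$. Since $\ln(14/3)>3/2$, it follows that
\begin{equation}
\label{eq:tau}
\tau-1\ge4\big(1+\ln(1+\zeta)\big).
\end{equation}
As $n$ is the earliest maximizer, $W^n>W^t$. Take $m\le K<t/7$ from Lemma~\ref{lem:breakpoints}. We show that $W^t(Q_m^n)\ge W^n(Q_m^n)$, which contradicts that lemma.

\emph{Step 1: how far the cutoff must drop.} The ratio $Q_m^n/Q_m^t$ is the average of the non-increasing function $x^{n-t}S_m^n/S_m^t$ under the weight $x^{t-1}S_m^t\gP$. It is therefore at most $F(n+G,n,m)/F(t+G,t,m)$. By~\eqref{eq:logF},
\[
0<\ln\frac{Q_m^n}{Q_m^t}\le\sum_{j=0}^{m-1}\frac{G+j}{(\gamma+1)(t-j)}-\ln\frac{n+G}{t+G}\le\ell\,\Big(\frac m{\tau-1}-\frac23\Big).
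\]
The last step uses $G+j\le\kappa$, $t-j\ge(\tau-1)\kappa$, and $1/(\gamma+1)\le\ell\le\ln2$, together with $(n+G)/(t+G)\ge15/8>2^{2/3}$. Let $d=\lceil\frac m{\tau-1}-\frac23\rceil$. The display shows that $\frac m{\tau-1}>\frac23$, so
\[
1\le d\le\frac m{\tau-1}+\frac13\le\frac{3m}{2(\tau-1)}<m .
\]
By Lemma~\ref{lem:cutoff}, $Q_{m-d}^t\ge e^{d\ell}Q_m^t\ge Q_m^n$. So at time~$t$ the planner can spend the budget $Q_m^n$ on a random subset of those with $y^t\ge m-d$. This gives $W^t(Q_m^n)\ge Q_m^n-R_{m-d}^t$. By~\eqref{eq:waste}, it suffices to prove $R_{m-d}^t\le R_m^n$.

\emph{Step 2: the cost of a lower cutoff.} For $j<m$, the ratio $R_{j+1}^t/R_j^t$ is the average of the non-decreasing function $S_{j+1}^t/S_j^t$ under the weight $x^{T-1}S_j^t\gP$. Hence
\[
\frac{R_j^t}{R_{j+1}^t}\le\frac{F(T+G,t,j)}{F(T+G,t,j+1)}=1+\frac{T+G}{\gamma(t-j)}\le1+\frac54\zeta\le(1+\zeta)^{5/4},
\]
where we used $G\le T/14$ and $j\le t/7$. By~\eqref{eq:tau} and $\ln(1+\zeta)\le\zeta$,
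\[
\ln\frac{R_{m-d}^t}{R_m^t}\le\frac{15\,m}{8(\tau-1)}\ln(1+\zeta)\le\frac m2\cdot\frac{\ln(1+\zeta)}{1+\ln(1+\zeta)}\le\frac m2\cdot\frac\zeta{1+\zeta}.
\]

\emph{Step 3: the gain from an earlier time.} The ratio $R_m^n/R_m^t$ is the average of the non-increasing function $S_m^n/S_m^t$ under the weight $x^{T-1}S_m^t\gP$. Hence
\[
\frac{R_m^n}{R_m^t}\ge\frac{F(T,n,m)}{F(T,t,m)}=\prod_{j=0}^{m-1}\frac{1+T/(\gamma(t-j))}{1+T/(\gamma(n-j))}\ge\Big(\frac{1+\zeta}{1+\zeta/2}\Big)^m,
\]
because $n-j\ge2(t-j)$ and $T/(\gamma(t-j))\ge\zeta$. The inequality $\ln y\ge1-1/y$ now gives $\ln(R_m^n/R_m^t)\ge\frac m2\cdot\frac\zeta{1+\zeta}$. With Step~2, this proves $R_{m-d}^t\le R_m^n$. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

Implicit constants in this proof depend only on $\gamma$ and~$G$, and we take $L$ and $\Lambda$ to be sufficiently large. The upper bound in part~1 follows from $\topt<t^\infty+1=O(L^2)$ and Theorem~\ref{thm:log}. From now on we consider only times $t\le T$ with $t=O(L^2)$.

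\emph{Step 1: the cutoff.} We have $\gP(0)x^G\le\gP\le\gP(0)$. Integrating gives $1\le\gP(0)\le G+1$, and so $x^G\le\gP\le G+1$. For $k\le t\le s$, \eqref{eq:F} gives
\[
\frac{F(s+G,t,k)}{F(s,t,k)}\ge(1+G/s)^{-k-1}\ge e^{-2G}.
\]
Consequently, for $0\le k\le t$,
\begin{equation}
\label{eq:uniform}
\ln Q_k^t=\ln F(t,t,k)+O(1),\qquad\ln R_k^t=\ln F(T,t,k)+O(1).
\end{equation}
In particular, $Q_0^t=\Omega(1/t)>b$. Let $k_t$ be the largest $k$ with $Q_k^t\ge b$. Then $k_t\le\min\{t,K-1\}$. Apply \eqref{eq:logF} with $G=0$ to $F(t,t,k_t)$. Each summand is at least $\ln\big(1+\frac j{(\gamma+1)t}\big)\ge\frac j{2(\gamma+1)t}$, so
\begin{equation}
\label{eq:kupper}
k_t\ell\le L-\ln t-\frac{k_t(k_t-1)}{4(\gamma+1)t}+O(1).
\end{equation}
If $t\ge2K$, then $k_t+1\le t/2$. The summands with $j\le k_t$ then equal $\frac j{(\gamma+1)t}(1+O(L/t))$. From $Q_{k_t+1}^t<b\le Q_{k_t}^t$ we obtain
\begin{equation}
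\label{eq:kexact}
k_t\ell=L-\ln t-\frac{k_t^2}{2(\gamma+1)t}\big(1+O(L/t)\big)+O(1).
\end{equation}

\emph{Step 2: the welfare.} Maximizing $W^t$ is the same as maximizing $\Phi_t\coloneqq-\ln(1-W^t/b)$. The function $W^t(c)/c$ is non-increasing, and it is constant on $(0,Q_t^t]$. By~\eqref{eq:waste}, $\Phi_t$ therefore lies between the values of $\ln(Q_k^t/R_k^t)$ at $k=k_t$ and at $k=\min\{k_t+1,t\}$. By~\eqref{eq:uniform},
\begin{equation}
\label{eq:ratio}
\ln\frac{Q_k^t}{R_k^t}=\ln\frac Tt+\sum_{j=0}^{k-1}\ln\frac{\gamma(t-j)+T}{\gamma(t-j)+t}+O(1).
\end{equation}
Each summand lies between $\ln\frac T{(\gamma+1)t}$ and $\ln\frac Tt$. Since $k_t=O(L)$,
\begin{equation}
\label{eq:phi}
k_t\ln\frac Tt-O(L)\le\Phi_t\le(k_t+2)\ln\frac Tt+O(1).
\end{equation}

\emph{Step 3: the lower bound in part 1.} Let $\mu=\min\{L,\Lambda\}$, $t_0=\lceil L\mu\rceil$, and $k_0=k_{t_0}$. Then $t_0\ge2K$ and $\ln(T/t_0)\ge\Lambda-\ln(2\Lambda)\ge0.9\Lambda$. Since $L/\mu\ge1$, \eqref{eq:kexact} gives
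\[
k_0\ell=L-\ln t_0+O(L/\mu),
\]
so $k_0=\Theta(L)$. Consider an earlier time $t=t_0/r$. We show that $\Phi_t<\Phi_{t_0}$ once $r$ exceeds a constant. There are two cases.
\begin{itemize}
\item Suppose $k_t\le k_0/2$. Put $h=k_t+2\le3t$. By~\eqref{eq:phi},
\[
\Phi_t\le h\Lambda+h\ln(3L/h)+O(1)\le(k_0/2+2)\Lambda+O(L).
\]
On the other hand, $\Phi_{t_0}\ge0.9k_0\Lambda-O(L)$. This is larger when $L$ and $\Lambda$ are large.

\item Suppose $k_t>k_0/2$. Then $k_t(k_t-1)/t=\Omega(rL/\mu)$, and \eqref{eq:kupper} gives
\[
(k_0-k_t)\ell\ge\Omega(rL/\mu)-\ln r-O(L/\mu).
\]
As $L/\mu\ge1$, we get $k_0-k_t-2=\Omega(rL/\mu)$ once $r$ exceeds a constant. By~\eqref{eq:phi} and $\Lambda\ge\mu$,
\[
\Phi_{t_0}-\Phi_t\ge(k_0-k_t-2)\ln\frac T{t_0}-(k_t+2)\ln r-O(L)\ge\Omega(rL)-O(L\ln r).
\]
This is positive once $r$ exceeds a larger constant.
\end{itemize}
Thus $\topt=\Omega(L\mu)$, which completes part~1.

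\emph{Step 4: the leading constant.} Suppose $\Lambda\to\infty$ and $\Lambda=o(L)$. By part~1, we may restrict attention to times $t=\xi L\Lambda$ with $\xi$ in a fixed compact subinterval of $(0,\infty)$. We choose this interval to contain $c_\gamma=1/(2(\gamma+1)\ell^2)$ in its interior. The estimates below are uniform in~$\xi$. Define
\[
\bar k=\frac{L-\ln(L\Lambda)}\ell\sim\frac L\ell,\qquad
\bar\Lambda=\ln\frac T{(\gamma+1)L\Lambda}\sim\Lambda .
\]
Neither quantity depends on~$\xi$. Equation~\eqref{eq:kexact} first gives $k_t\sim L/\ell$. Substituting this back, and using $L/\Lambda\to\infty$, gives
\[
k_t=\bar k-\Big(\frac{c_\gamma}\xi+o(1)\Big)\frac L{\ell\Lambda}.
\]
Since $t/T\to0$ and $k_t/t\to0$, every summand of~\eqref{eq:ratio} with $j\le k_t$ equals $\bar\Lambda-\ln\xi+o(1)$. Hence
\[
\Phi_t=k_t\big(\bar\Lambda-\ln\xi+o(1)\big)+O(\Lambda)
=\bar k\bar\Lambda-\frac L\ell\Big(\ln\xi+\frac{c_\gamma}\xi+o(1)\Big).
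\]
The continuous function $\ln\xi+c_\gamma/\xi$ has its unique minimum at $\xi=c_\gamma$, and the spacing $1/(L\Lambda)$ between admissible values of~$\xi$ tends to zero. Therefore $\topt/(L\Lambda)\to c_\gamma$. \qed

\end{document}
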